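# WHICH MINIMIZER DOES NON-CONTRASTIVE LEARNING CHOOSE? A CRITICAL BATCH SIZE FOR MERGING CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The decorrelation loss of non-contrastive learning is minimized by well-spread features. It is also minimized by features piled onto the axes of an orthonormal basis. We ask which minimizer stochastic gradient descent (SGD) selects when $K=md$ equally likely classes have free features on a sphere in $\mathbb R^d$. The answer depends on the batch size $b$ through a constant $\beta_*\approx11.24$, the root of an equation in Bessel functions. If $b\ge\beta_*K+2$, then for every small step size and almost every initialization, SGD converges almost surely onto an orthonormal basis. Its limit has zero loss and error rate at least $1-2d/K$. Full-batch descent from the same point keeps all classes apart, although the minibatch gradient is unbiased. The constant is sharp as $m\to\infty$: below it, this collapse has probability zero.

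## 1 INTRODUCTION

Non-contrastive methods such as Barlow Twins (Zbontar et al., 2021) replace negative samples by a penalty that pushes the feature correlation matrix toward the identity. The penalty rules out constant features, but it has a large set of global minimizers.

Anonymous (n.d.) studies this penalty, called $\mathcal L_{cor}$, for tightly clustered classes on a sphere. Figure 2 of that paper contrasts evenly spread features with a minimizer supported on an orthonormal basis. The text remarks that generalization therefore depends on the randomness of training, the dimension $d$ and the number of classes $K$. The role of the randomness is not analyzed. When $K>d$, the basis configurations form a very thin subset of the minimizers. Would training ever find them?

In this paper we show that, with large enough minibatches, it finds them with probability one. Sampling noise is the only cause, since the effect disappears under full-batch descent. Even so, it is the larger batches that produce the collapse, and the critical size is about $11.24$ samples per class in every dimension.

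Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results and Section 5 evaluates the threshold. All proofs are in the appendix.

## 2 RELATED WORKS

### 2.1 Minimizers of Non-Contrastive Losses

Huang et al. (2021) and Anonymous (n.d.) bound downstream error through the value of the loss. Pokle et al. (2022) exhibit bad global minima of non-contrastive losses. Dai et al. (2026) show that the usual minibatch Barlow Twins objective is biased. No such bias occurs in our model.

On the sphere, $\mathcal L_{cor}$ is the frame potential of Benedetto & Fickus (2003), whose minimizers are the tight frames. Mixon et al. (2021) prove, for complex frames, that its gradient flow reaches a tight frame from almost every start. Our Proposition 1 is an elementary variant of their result, included for comparison.

### 2.2 Theoretical Analysis of Selection by Noise

Li et al. (2022) describe the drift of SGD along a manifold of minimizers. They assume that the Hessian has constant rank, which fails at the configurations studied here. Chen et al. (2023) and Ziyin et al. (2023) show that SGD can be attracted to sets where its noise vanishes. Our local mechanism is of this kind. Their general criteria are local, and in their examples smaller batches favor collapse. We prove global convergence and find a threshold that points the other way.

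The closest process is the random pairwise orthogonalization of Steinerberger (2024). Shah & Detherage (2024) prove its convergence for linearly independent vectors. For many vectors in the plane, Steinerberger observed clustering on two axes, without proof. Gong et al. (2019) traced similar clusters of noisy repulsive oscillators to time discretization.

Our proofs use stationary measures on directions (Furstenberg & Kifer, 1983), logarithmic distances to invariant sets (Benaïm, 2018) and alternating projections (Lewis & Malick, 2008). The two-dimensional diffusion that emerges, and its Bessel-function exponent, are known from disordered Ising models (Comets et al., 2019).

## 3 PROBLEM FORMULATION

There are $K>d\ge2$ equally likely classes. We take the perfectly aligned case of the setting of Anonymous (n.d.): every view of class $i$ has feature $f=\sqrt d\,u_i$, where $u_i$ is a trainable unit vector. Write

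$$U=(u_1,\dots,u_K),\qquad g_{ij}=\langle u_i,u_j\rangle,\qquad S=\sum_iu_iu_i^T,\qquad q_i=u_i^TSu_i .$$

The loss is $\mathcal L_{cor}=\|\frac dKS-\mathrm{Id}\|_F^2$. The error rate $Er$ is that of the nearest class mean classifier, with any rule for ties.

Each step draws $b\ge2$ independent samples, of which $n_i$ belong to class $i$. The batch loss is $\|\frac db\sum_in_iu_iu_i^T-\mathrm{Id}\|_F^2$. Put

$$\mu_r=\frac{b(b-1)\cdots(b-r+1)}{K^r},\qquad w_{ij}=\frac{n_in_j}{\mu_2},\qquad \beta=\frac{\mu_3}{\mu_2}=\frac{b-2}K .$$

We backpropagate through the normalization and then renormalize. With a constant absorbed into the step size $\eta$, this gives $U_{t+1}=F_n(U_t)$, where

$$F_n(U)_i=\frac{u_i+\eta G^n_i}{|u_i+\eta G^n_i|},\qquad G^n_i=-\sum_{j\ne i}w_{ij}\,g_{ij}(u_j-g_{ij}u_i).\tag{1}$$

Since $\mathbb Ew_{ij}=1$, the mean direction is $G_i=-Su_i+q_iu_i$. This is a positive multiple of $-\nabla\mathcal L_{cor}$. Full-batch descent uses $G$ in place of $G^n$.

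If $K=md$, a **cross** is a configuration with $m$ vectors on each of $d$ orthogonal lines. Let $\mathcal C$ be the set of crosses, taken to be empty if $d\nmid K$. A cross has zero loss and at most $2d$ distinct features, so its error rate is at least $1-2d/K$.

For $I\subseteq[K]$ and $1\le k<d$ with $|I|/k>K/d$, let $\mathcal D_{I,k}$ consist of the configurations for which some $k$-dimensional subspace contains $u_i$ for all $i\in I$ and is orthogonal to the other vectors. The union $\mathcal D$ of these sets is the **degenerate set**. It is compact, has measure zero, and contains no point of zero loss. Training never leaves it.

Finally, let $X_\beta$ have density proportional to $\exp(-\cosh x/(8\beta))$ on $\mathbb R$, and define

$$\lambda(\beta)=2+\beta-2\beta\,\mathbb E\tanh^2(X_\beta/2)=\frac32-\beta+\frac{\mathsf K_1(1/(8\beta))}{2\,\mathsf K_0(1/(8\beta))},\qquad\lambda(0)=2.\tag{2}$$

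Here $\mathsf K_\nu(z)=\int_0^\infty e^{-z\cosh x}\cosh(\nu x)\,dx$ is the modified Bessel function, and the second equality is an integration by parts. As $\beta$ grows, $|X_\beta|$ increases stochastically to infinity. So $\lambda(\beta)/\beta$ decreases strictly from $+\infty$ to $-1$. Let $\beta_*$ be its unique zero.

Unless stated otherwise, "small $\eta$" means below a threshold that depends on $K,d,b$ but not on the initialization.

## 4 GENERALIZATION ANALYSIS

### 4.1 Error Rate Theorem

We first show that a cross can be approached from any configuration of low loss.

**Theorem 1.** *Let $K=md$. There is $\varepsilon>0$ such that the following holds for small $\eta$. If $\mathcal L_{cor}(U)\le\varepsilon$, then finite sequences of batches take $U$ arbitrarily close to $\mathcal C$.*

The next question is whether a cross holds on to nearby trajectories. To first order, the mean update leaves the spread of the vectors around each axis unchanged, so the noise decides. Fluctuations in the total count of an axis multiply its spread by random factors of mean one, which tends to shrink it. Fluctuations of individual pairs scatter the vectors. The ratio of the two effects is $\beta$.

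**Theorem 2.** *Let $K=md$.*

*(a) If $\beta\ge\beta_*$ and $\eta$ is small, then from every point of some neighborhood of $\mathcal C$, SGD converges exponentially fast to a cross with probability at least $1/2$.*

*(b) For each $\beta_0<\beta_*$ there is $m_0$, independent of $d$, with the following property. If $m\ge m_0$, $\beta\le\beta_0$, $\eta$ is small and $U_0\notin\mathcal C$, then $\mathbb P[\operatorname{dist}(U_t,\mathcal C)\to0]=0$.*

Section 4.2 shows that SGD keeps returning to low loss. Together these facts give our main result.

**Theorem 3.** *Let $\eta$ be small and $U_0\notin\mathcal D\cup\mathcal C$.*

*(a) If $K=md$, for any $m,d\ge2$, and $b\ge\beta_*K+2$, then $U_t$ converges almost surely to a cross. The limit satisfies*

$$\mathcal L_{cor}=0,\qquad Er\ge1-\frac{2d}K .$$

*(b) If $K=md$, $b\le\beta_0K+2$ with $\beta_0<\beta_*$, and $m\ge m_0(\beta_0)$, then almost surely $U_t$ does not converge and its distance to $\mathcal C$ does not tend to zero.*

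*(c) If $d\nmid K$, then almost surely $U_t$ does not converge.*

Part (a) is incompatible with Theorem 3 of Anonymous (n.d.). At zero loss and perfect alignment, that bound equals $(K-d)/(d^2(1-1/K))$. For $K=400$ and $d=100$ this is about $0.03$, whereas every cross has error at least $1/2$. The proof there replaces the probability that *some* other class is close by the probability that a *random* other class is close.

### 4.2 Loss Analysis

SGD minimizes the loss at every batch size. This needs proof, because the noise transverse to $\mathcal D$ vanishes at the non-minimal critical points.

**Theorem 4.** *Fix $K>d$, $b\ge2$ and $\varepsilon>0$. There is $C$ such that for all sufficiently small $\eta$ and every $U_0\notin\mathcal D$, the iterates stay outside $\mathcal D$ and*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P[\mathcal L_{cor}(U_t)\le\varepsilon]\ge1-C\sqrt\eta .$$

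Without noise, even two dimensions suffice to keep the classes apart.

**Proposition 1.** *Let $K=md$, and suppose that any $d$ of the initial vectors are linearly independent. For $\eta<\eta_0(U_0)$, full-batch descent satisfies $\mathcal L_{cor}(U_t)\to0$ and $\inf_t\min_{i\ne j}|u_i(t)-u_j(t)|>0$. In particular, every limit point has $Er=0$.*

## 5 NUMERICAL VALUES

We report no training experiments. The series for $\mathsf K_0$ and $\mathsf K_1$ give the following values of (2).

| $\beta$ | 1 | 4 | 8 | 11.20 | 11.25 | 16 | 32 |
|---|---|---|---|---|---|---|---|
| $\lambda(\beta)$ | 2.27 | 1.96 | 0.98 | 0.012 | −0.004 | −1.62 | −7.89 |

For example, take $K=100$, $d=4$ and a small step size. Any batch size $b\ge1127$ gives limiting accuracy at most 8%, while full-batch descent gives 100%.

## 6 CONCLUSION

Above a sharp batch size, minibatch noise selects the minimizers of the decorrelation loss that merge classes. The result concerns free class features, balanced classes and the update (1). The effect is of second order in $\eta$, so other update rules may behave differently. We do not bound the time until collapse begins. Below the threshold we exclude only exact collapse, and partial or approximate merging remains open.

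## REFERENCES

Anonymous. Exploring generalization of non-contrastive self-supervised learning. Manuscript under review, n.d.

M. Benaïm. Stochastic persistence. arXiv:1806.08450, 2018.

J. Benedetto and M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 2003.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251, 2023.

F. Comets, G. Giacomin, and R. Greenblatt. Continuum limit of random matrix products in statistical mechanics of disordered systems. *Comm. Math. Phys.*, 2019.

B. Dai, N. Li, and D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.

H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. *Israel J. Math.*, 1983.

C. Gong, C. Zheng, R. Toenjes, and A. Pikovsky. Repulsively coupled Kuramoto–Sakaguchi phase oscillators ensemble subject to common noise. *Chaos*, 2019.

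A. Horn. A characterization of unions of linearly independent sets. *J. London Math. Soc.*, 1955.

W. Huang, M. Yi, and X. Zhao. Towards the generalization of contrastive self-supervised learning. arXiv:2111.00743, 2021.

A. Lewis and J. Malick. Alternating projections on manifolds. *Math. Oper. Res.*, 2008.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

D. Mixon, T. Needham, C. Shonkwiler, and S. Villar. Three proofs of the Benedetto–Fickus theorem. arXiv:2112.02916, 2021.

A. Pokle, J. Tian, Y. Li, and A. Risteski. Contrasting the landscape of contrastive and non-contrastive learning. *AISTATS*, 2022.

R. Shah and I. Detherage. A Kaczmarz-inspired method for orthogonalization. arXiv:2411.16101, 2024.

S. Steinerberger. Kaczmarz Kac walk. arXiv:2411.06614, 2024.

J. Zbontar, L. Jing, I. Misra, Y. LeCun, and S. Deny. Barlow Twins: Self-supervised learning via redundancy reduction. *ICML*, 2021.

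L. Ziyin, B. Li, T. Galanti, and M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.

## APPENDIX

The symbol $\Delta$ denotes a one-step increment, and $\mathbb E\Delta$ its expectation given the current state. Constants $c,C>0$ do not depend on $\eta$ or on the state. The *pair batch* $(i,j)$ has $n_i=1$ and $n_j=b-1$.

Each $F_n$ commutes with orthogonal maps and with sign changes of individual vectors, and it fixes every cross. It is within $O(\eta)$ of the identity in $C^1$. For small $\eta$ it is therefore a diffeomorphism that changes distances by a factor $1+O(\eta)$. For a fixed subspace, the configurations in the definition of $\mathcal D_{I,k}$ form a product of spheres. The map $F_n$ sends this product into itself, hence onto itself. Thus

$$\operatorname{dist}(F_nU,\mathcal D_{I,k})=(1+O(\eta))\operatorname{dist}(U,\mathcal D_{I,k}).\tag{3}$$

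### A PROOF OF THEOREM 1

The Rado–Horn theorem (Horn, 1955) says that a finite family of vectors splits into $m$ independent sets if every subfamily $J$ satisfies $|J|\le m\dim\operatorname{span}J$. If $S=m\,\mathrm{Id}$ and $P$ projects onto that span, then $|J|\le\operatorname{tr}(PS)=m\operatorname{rank}P$. So a configuration of zero loss splits into $m$ bases. This property is open, so by compactness it holds on $\{\mathcal L_{cor}\le\varepsilon\}$ for some $\varepsilon>0$.

Let $\Omega$ be the closure of the set reachable from $U$ by pair batches. It is compact and invariant under these batches. We show that it contains a cross.

**Making the bases orthonormal.** Put $s=\eta(b-1)/\mu_2<1/2$. A pair batch preserves the plane and the bisector of two nonparallel vectors. It changes their angle $\theta$ to $\theta+2\arctan(s\cos\theta\sin\theta)$, and iteration sends $\theta$ to $\pi/2$. Hence $\Omega$ is invariant under the limiting map $P_{ij}$, which orthogonalizes the pair symmetrically.

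Within a basis, $P_{ij}$ multiplies the absolute determinant by $(1-g_{ij}^2)^{-1/2}$. Maximize that determinant over the points of $\Omega$ whose other vectors are unchanged. The maximizing basis is orthonormal. Treating the bases in turn gives a union of $m$ orthonormal bases in $\Omega$.

**Returning to a constraint manifold.** Suppose that the first $r$ bases have the same axes. Hold all vectors outside the first $r+1$ bases fixed. Let $\mathcal E$ consist of the pairs on different axes among the first $r$ bases, together with all pairs in basis $r+1$. Then $Z=\{g_e=0:e\in\mathcal E\}$ is a compact manifold. Its tangent space is $\bigcap_e\ker dg_e$, since the linearized equations force one infinitesimal rotation on the first $r$ bases and another on the last.

On $Z$, the derivative of $P_e$ is the orthogonal projection onto $\ker dg_e$. Let $\mathcal P$ be the composition of all the $P_e$, $e\in\mathcal E$. It fixes $Z$. Its derivative is the identity on the tangent space and a strict contraction of the normal space into itself. So, near $Z$, each application of $\mathcal P$ shrinks the distance to $Z$ by a fixed factor and moves the nearest point of $Z$ by $O(\operatorname{dist}^2)$. Summing over the iterates gives:

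(∗) If $U'\in\Omega$ is at small distance $\delta$ from $Z$, then $\Omega\cap Z$ contains a point within $O(\delta^2)$ of the projection of $U'$ onto $Z$.

The constants here do not involve $\eta$.

**Aligning one more basis.** Write $a_1,\dots,a_d$ for the first basis and $e_1,\dots,e_d$ for basis $r+1$. Label them so that $p=\langle a_1,e_1\rangle$ has $|p|\ge d^{-1/2}$. Now maximize $|p|$ over $\Omega\cap Z$.

Suppose that $g=\langle a_1,e_j\rangle\ne0$ at the maximizer, for some $j\ne1$. Up to $O(s^2g^2)$, the corresponding pair batch moves $a_1$ by $h=-sg(e_j-ga_1)$ and $e_j$ by $h'=-sg(a_1-ge_j)$. The component of this displacement tangent to $Z$ moves $a_1$ by $h/(2r)$ and $e_1$ by $-\langle h',e_1\rangle e_j/2$. By (∗), some point of $\Omega\cap Z$ has inner product

$$p\Big(1+sg^2\Big(\frac1{2r}+\frac12\Big)\Big)+O(s^2g^2).$$

For small $\eta$ this contradicts maximality. Hence $e_1=\pm a_1$.

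Repeat the argument with the remaining vectors, inside $a_1^\perp$, until all axes agree. Induction on $r$ produces a cross in $\Omega$. ∎

### B AN ESCAPE LEMMA

The proofs of Theorems 2 and 4 both use the following estimate.

**Lemma 1.** *Let $x,y$ be vectors with $\rho^2=|x|^2+|y|^2>0$, and put $v=|x|^2/\rho^2$. Consider a random step $\Delta x=\eta\xi+O(\eta^2\rho)$, $\Delta y=\eta\zeta+O(\eta^2\rho)$, with $\xi,\zeta=O(\rho)$. Suppose that, for some $\delta\ge0$,*

$$|y|^2\,\mathbb E\langle x,\xi\rangle-|x|^2\,\mathbb E\langle y,\zeta\rangle\ge c|x|^2|y|^2-\delta|x|^2\rho^2,\qquad\mathbb E|\xi|^2\ge c\rho^2-C|x|^2 .$$

*Then there are $L,c',C'>0$, independent of $\delta$, such that for small $\eta$ the function $\psi=\log(v+L\eta)$ satisfies*

$$\mathbb E\Delta\psi\ge c'\eta(1-v)-2\delta\eta-C'\eta^2,\qquad|\Delta\psi|\le C'\sqrt\eta .$$

*Proof.* Scale so that $\rho=1$. Then $\Delta(x/\rho)=\eta\xi-\eta x(\langle x,\xi\rangle+\langle y,\zeta\rangle)+O(\eta^2)$. Therefore

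$$\Delta v=2\eta\big((1-v)\langle x,\xi\rangle-v\langle y,\zeta\rangle\big)+\eta^2|\xi|^2+O(\eta^2\sqrt v+\eta^3).$$

So $|\Delta v|\le C_1\eta(\sqrt v+\eta)$. Using $C\sqrt v\le c/4+C^2v/c$, we also get

$$\mathbb E\Delta v\ge\tfrac c2\eta(1-v)(v+\eta)-(2\delta\eta+C_1\eta^2)v .$$

For $L\ge1$, put $z=\Delta v/(v+L\eta)$ and $r=(v+\eta)/(v+L\eta)\in[1/L,1]$. Then $z^2\le2C_1^2\eta r/L$ and $\Delta\psi=\log(1+z)\ge z-z^2$. Choose $L\ge32C_1^2/c$. If $v\le3/4$, then $z^2\le\frac c4\eta(1-v)r$. If $v>3/4$, then $z^2=O(\eta^2)$. The claim follows with $c'=c/(4L)$. ∎

### C PROOF OF THEOREM 2

#### C.1 Linearization

By symmetry, consider a cross whose vectors are coordinate vectors $e_a$, and perturb each $u_i$ by a tangent vector $h_i$. Fix two axes $a<a'$. For $i$ on axis $a$, set $\sigma_i=1$ and $y_i=\langle h_i,e_{a'}\rangle$. For $i$ on axis $a'$, set $\sigma_i=-1$ and $y_i=-\langle h_i,e_a\rangle$. The derivative of (1) acts separately on each such block $y\in\mathbb R^{2m}$, as $\mathrm{Id}+\eta M$, where

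$$M=\sum_{i<j}w_{ij}\sigma_i\sigma_j(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T,\qquad\mathbb EM=-\sigma\sigma^T .$$

Here $\mathbf e_i$ is the standard basis of $\mathbb R^{2m}$. The constant vector $\mathbf 1$ represents a rotation, so we work on $H=\mathbf 1^\perp$. Let $\Pi$ project onto $H_0=\{\mathbf 1,\sigma\}^\perp$. Note that $\Pi\,\mathbb EM=0$.

For two pairs $\{i,j\}$ and $\{k,l\}$, the multinomial moment $\mathbb E[n_in_jn_kn_l]$ equals $\mu_4$, $\mu_4+\mu_3$ or $\mu_4+2\mu_3+\mu_2$, according as they share zero, one or two indices.

For $y\in H_0$, put $a_{ij}=\sigma_i\sigma_j(y_i-y_j)\Pi(\mathbf e_i-\mathbf e_j)$. Then $\sum_{i<j}a_{ij}=0$ and $\sum_ja_{ij}=\sigma_i(\sigma y)$, where $\sigma y$ is the entrywise product. Hence

$$\mathbb E[(\Pi My)(\Pi My)^T]=\frac1{\mu_2}\Big(2m\beta(\sigma y)(\sigma y)^T+\sum_{i<j}a_{ij}a_{ij}^T\Big)=\frac{2m}{\mu_2}\Gamma,$$

where

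$$\Gamma=\beta(\sigma y)(\sigma y)^T+\Pi\Theta\Pi+\frac{yy^T}m,\qquad\Theta=\operatorname{diag}\Big(y_i^2+\frac{|y|^2}{2m}\Big).\tag{4}$$

Define $\mathcal Gf=\frac12\operatorname{tr}(\Gamma\nabla^2f)$. Call a probability measure $\nu$ on the unit sphere of $H_0$ *$\mathcal G$-stationary* if $\int\mathcal Gf\,d\nu=0$ for every smooth scale-invariant $f$. By approximation, this then holds for scale-invariant $C^2$ functions as well. Put $\Lambda(\nu)=\int\mathcal G\log|y|^2\,d\nu$.

#### C.2 The small step limit

Let $\nu_\eta$ be any stationary measure for the direction of $y\mapsto(\mathrm{Id}+\eta M)y$ in $H$. Put $\gamma(\nu_\eta)=\int\mathbb E\Delta\log|y|^2\,d\nu_\eta$.

**Claim.** If $\eta\to0$ and $\nu_\eta\to\nu$ weakly, then $\nu$ is $\mathcal G$-stationary and $\eta^{-2}\gamma(\nu_\eta)\to(2m/\mu_2)\Lambda(\nu)$.

Apply Lemma 1 to the pair $(\Pi y,\,y-\Pi y)$. Its first hypothesis holds with $\delta=0$, because $\mathbb EM=-\sigma\sigma^T$. Its second holds because a pair batch across the two axes has $\Pi M\sigma\ne0$ when $m\ge2$. Integrating the conclusion gives $\int(1-v)\,d\nu_\eta=O(\eta)$. In particular, $\nu$ is supported on $H_0$.

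We need a sharper bound for small $v$. Let $\vartheta$ be smooth and nondecreasing, equal to the identity below $\log\frac12$ and constant above $\log\frac23$. The drift $\mathbb E\Delta\vartheta(\psi)$ is at least $c\eta$ for $v\le\frac14$, at least $-C\eta^2$ for $\frac14<v<\frac34$, and zero for $v\ge\frac34$. Stationarity gives

$$\nu_\eta(v\le\tfrac14)\le C\eta\,\nu_\eta(v<\tfrac34)=O(\eta^2).$$

Let $\chi(v)$ be smooth, zero near $0$, and equal to one for $v\ge\frac18$. For a smooth scale-invariant $f$ on $H_0\setminus\{0\}$, the drift of $\chi(v)f(\Pi y)$ is $O(\eta)$ everywhere. Since $\Pi\,\mathbb EM=0$, on $\{v>\frac14\}$ it equals

$$\tfrac12\eta^2\,\mathbb E\,\nabla^2f(\Pi y)[\Pi My,\Pi My]+O(\eta^3).$$

Its $\nu_\eta$-integral is zero. Dividing by $\eta^2$ and passing to the limit gives $\int\mathcal Gf\,d\nu=0$. The same computation applies to $\log|y|^2+\chi(v)\log v$, whose integrated drift is $\gamma(\nu_\eta)$. This proves the claim.

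#### C.3 An upper bound for every $m$

We show that every $\mathcal G$-stationary $\nu$ satisfies

$$\Lambda(\nu)\le\lambda(\beta)-2/m\qquad(\beta>0).\tag{5}$$

Let $A,B$ be the sums of $y_i^2$ over the two axes, and $Q_+,Q_-$ the corresponding sums of $y_i^4$. For a function $h(A,B)$, formula (4) gives

$$\begin{aligned}\mathcal Gh={}&\mathcal H_\beta h-\frac{A+B}{2m}(h_A+h_B)+\frac2m\big(A^2h_{AA}+2ABh_{AB}+B^2h_{BB}\big)\\&+\Big(2Q_++\frac{A(A+B)}m\Big)h_{AA}+\Big(2Q_-+\frac{B(A+B)}m\Big)h_{BB}.\end{aligned}\tag{6}$$

Here $\mathcal H_\beta$ is the generator of the following system, driven by one Brownian motion $\mathcal W$:

$$dA=2\sqrt\beta A\,d\mathcal W+\big((\beta+\tfrac32)A+\tfrac12B\big)dt,\qquad dB=-2\sqrt\beta B\,d\mathcal W+\big((\beta+\tfrac32)B+\tfrac12A\big)dt .$$

Put $x=\log(A/B)$ and $z=\tanh(x/2)=(A-B)/(A+B)$. Itô's formula gives

$$dx=4\sqrt\beta\,d\mathcal W-\sinh x\,dt,\qquad\mathcal H_\beta\log(A+B)=2+\beta-2\beta z^2 .\tag{7}$$

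So the stationary law of $x$ is that of $X_\beta$. Under this law, $\mathbb E\log(A_t+B_t)$ grows at rate $\lambda(\beta)$.

The system is linear and preserves positivity. Thus $A_t+B_t=a_tA_0+b_tB_0$, with coefficients $a_t,b_t>0$. These have finite moments of all orders, including negative ones, since each dominates a geometric Brownian motion. Therefore $k_t(A,B)=\mathbb E\log(a_tA+b_tB)$ is increasing, concave and smooth on the closed quadrant minus the origin. The same is true of $h=T^{-1}\int_0^Tk_t\,dt$, and $h(sA,sB)=h(A,B)+\log s$.

For this $h$, the third term in (6) equals $-2/m$ and the other corrections are nonpositive. On $A+B=1$, the backward equation gives

$$\mathcal H_\beta h=k_T/T\le k_T(1,1)/T .$$

Draw $(A_0,B_0)$ with sum one and with $x$ stationary. By monotonicity,

$$k_T(1,1)\le\mathbb E\big[k_T(A_0,B_0)-\log\min(A_0,B_0)\big]=T\lambda(\beta)+O(1).$$

Since $h-\log|y|^2$ is scale invariant, $\Lambda(\nu)=\int\mathcal Gh\,d\nu$. Letting $T\to\infty$ proves (5).

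#### C.4 Sharpness as $m\to\infty$

Let $m\to\infty$ and $\beta_m\to\beta$ with $\beta_m\in[0,\beta_0]$. Let $\nu_m$ be $\mathcal G$-stationary for these parameters. We prove

$$\Lambda(\nu_m)\to\lambda(\beta).\tag{8}$$

In this subsection the constants do not depend on $m$.

**No single coordinate dominates.** Put $r=9/8$ and fix a small $\delta>0$. Define

$$N=A+\delta B,\qquad s=\delta B/N,\qquad\pi_i=y_i^2/N,\qquad f=\sum_{\sigma_i=1}\pi_i^r .$$

On the unit sphere of $\mathbb R^{2m}$, the operator norm of $\nabla^2f$ is bounded in terms of $\delta$. The projection $\mathrm{Id}-\Pi$ is onto two unit vectors with entries of size at most $m^{-1/2}$, and $\operatorname{tr}\Theta=2$. So $\Pi\Theta\Pi-\Theta$ has trace norm $O(m^{-1/2})$. The term $yy^T/m$ contributes nothing, by scale invariance. Hence

$$\mathcal Gf=\frac{\beta_m}2\nabla^2f[\sigma y,\sigma y]+\frac12\sum_iy_i^2\partial_i^2f+\frac1{4m}\sum_i\partial_i^2f+O(m^{-1/2}).$$

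We bound the three terms in turn.

Along the flow $\dot y=\sigma y$ we have $\dot x=4$, and $f$ is proportional to $(1+\delta e^{-x})^{-r}$. So the first term is $8\beta_m\partial_x^2f\le8\beta_0r^2s^2f$.

For the second term, let sums run over $\sigma_i=1$, and put $R=\sum\pi_i^2$. Direct differentiation gives

$$2r(r-1)f+2r(r+1)\big(R+\delta^2Q_-/N^2\big)f-4r^2\sum\pi_i^{r+1}.$$

Chebyshev's sum inequality gives $Rf\le\sum\pi_i^{r+1}$. Also $\delta^2Q_-/N^2\le s^2$. So the second term is at most $rf\big(\frac14+2(r+1)s^2\big)$.

The Laplacian of $N$ is $2m(1+\delta)$, and $\sum|y_i|^{2r-2}\le m^{2-r}$. So the third term is at most $-rf/(2N)+O(m^{-1/8})$.

On the sphere, $1/N=1-s+s/\delta$. If $\delta$ is small in terms of $\beta_0$, the three bounds give

$$\mathcal Gf\le-\tfrac r4f+O(m^{-1/8}).$$

Thus $\int f\,d\nu_m\to0$. Since $Q_+\le f$, and by symmetry between the axes, $\int(Q_++Q_-)\,d\nu_m\to0$.

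**The limiting law.** By (6), in the limit we may replace $\mathcal G$ by $\mathcal H_\beta$ on $\log(A+B)$ and on smooth functions of $z$. If $\beta=0$, then (7) proves (8).

If $\beta>0$, every subsequential limit law of $z$ annihilates

$$\mathcal H_\beta\varphi=2\beta(1-z^2)\big((1-z^2)\varphi'\big)'-z\varphi'\qquad\text{for all }\varphi\in C^\infty[-1,1].$$

Take $\varphi(z)=\epsilon\,\phi((1\mp z)/\epsilon)$, with $\phi$ compactly supported and $\phi'(0)=1$. As $\epsilon\to0$, the function $\mathcal H_\beta\varphi$ tends boundedly to the indicator of $z=\pm1$. So the endpoints carry no mass.

In the variable $x$, the law is a distributional solution of $8\beta p''+(p\sinh x)'=0$. Hence

$$p(x)=e^{-\cosh x/(8\beta)}\Big(c_1+c_2\int_0^xe^{\cosh u/(8\beta)}du\Big).$$

Nonnegativity forces $c_2=0$. The law is therefore that of $X_\beta$, and (7) proves (8).

#### C.5 Return to the nonlinear dynamics

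In case (a), inequality (5) and the claim in C.2 show that, for small $\eta$, every stationary $\nu_\eta$ has $\gamma(\nu_\eta)<0$. In case (b), the limit (8) and positivity of $\lambda$ on $[0,\beta_0]$ give $m_0$ such that $\Lambda(\nu)>0$ whenever $m\ge m_0$ and $\beta\le\beta_0$. Then every $\gamma(\nu_\eta)$ is positive for small $\eta$.

Fix such an $\eta$. Let $\Phi_T$ be a product of $T$ independent copies of $\mathrm{Id}+\eta M$. Every Cesàro limit of the laws of the direction is stationary, even when the starting point varies with $T$. Hence $\mathbb E\log|\Phi_Ty|$ tends to $-\infty$ in case (a) and to $+\infty$ in case (b), uniformly over unit $y\in H$.

The set $\mathcal C$ is a finite union of free $O(d)$-orbits. Near one of them, use normal coordinates $Y=(y^{aa'})_{a<a'}\in\bigoplus H$, taken modulo $O(d)$. Then $Y$ evolves by smooth random maps that fix $0$, with the derivatives found in C.1.

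*(a)* Choose $T$ with $\mathbb E\log|\Phi_Ty|\le-1$ for all unit $y$. These logarithms are bounded, so $\mathbb E|\Phi_Ty|^\theta\le e^{-\theta/2}$ for some small $\theta\in(0,1)$.

Put $V(Y)=\sum|y^{aa'}|^\theta$. The nonlinear remainder changes $V$ by $O(|Y|^{2\theta})$. Hence $\mathbb EV(Y_T)\le e^{-\theta/4}V(Y_0)$ whenever $V(Y_0)\le v_0$, for some $v_0>0$.

Start with $V\le v_0/2$. By the supermartingale maximal inequality, with probability at least $1/2$ we have $V(Y_{kT})\le v_0$ for all $k$. On that event, Borel–Cantelli shows that $Y_t\to0$ exponentially, almost surely. Since $|U_{t+1}-U_t|=O(|Y_t|)$, the iterates converge exponentially to a cross.

*(b)* Choose $T$ with $\mathbb E\log|\Phi_Ty|\ge2+\log d$ for all unit $y$. The largest block of $Y$ has norm at least $|Y|/d$. So, for some $r_0>0$,

$$\mathbb E\log|Y_T|\ge\log|Y_0|+1\qquad\text{whenever }0<|Y_0|\le r_0 .$$

The process $\log|Y_{kT}|$, stopped on leaving this ball, is bounded above. It therefore leaves the ball almost surely. The maps $F_n$ are injective and fix $\mathcal C$, so $U_t\notin\mathcal C$ for all $t$. The argument thus applies from every time, and convergence to $\mathcal C$ has probability zero. ∎

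### D PROOF OF THEOREM 3

We use Theorem 4, which is proved independently in Appendix E.

*(a)* Let $p(U)$ be the probability of converging to a cross from $U$. Take $\varepsilon$ from Theorem 1. From each point of $\{\mathcal L_{cor}\le\varepsilon\}$, some finite sequence of batches enters the interior of the neighborhood in Theorem 2(a). The same sequence works for nearby points. By compactness, $p\ge p_0>0$ on this set.

By Theorem 4, the set is reached with probability at least $1/2$ from every point outside $\mathcal D$. So $p(U_t)\ge p_0/2$ for all $t$. By Lévy's zero–one law, $p(U_t)$ tends almost surely to the indicator of convergence to a cross. That indicator therefore equals one.

*(b), (c)* Every pair batch occurs infinitely often. A limit of $U_t$ is therefore fixed by all of them, which forces $g_{ij}\in\{0,\pm1\}$. Such a configuration lies on at most $d$ orthogonal lines. Either it is a cross, or some line carries more than $K/d$ vectors and it belongs to $\mathcal D$.

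Apply Theorem 4 with $\varepsilon<\min_{\mathcal D}\mathcal L_{cor}$. From every time, the conditional probability of a later visit to $\{\mathcal L_{cor}\le\varepsilon\}$ is at least $1/2$. By Lévy's law there are almost surely infinitely many visits, which excludes a limit in $\mathcal D$. Convergence to $\mathcal C$ is excluded by Theorem 2(b) in case (b), and $\mathcal C$ is empty in case (c). ∎

### E PROOF OF THEOREM 4

By (3), the iterates stay outside $\mathcal D$.

#### E.1 Ordering the critical points

At a zero of $G$, every $u_i$ is an eigenvector of $S$. Let $Z_0$ be the set of configurations of zero loss. At any other critical point, the top eigenspace of $S$ has some dimension $k<d$. It contains the vectors of some index set $I$ and is orthogonal to the rest. Its eigenvalue is $\kappa=|I|/k>K/d>1$.

Let $Z_\alpha\subseteq\mathcal D_\alpha$ be the set of critical points with label $\alpha=(I,k)$. Only finitely many spectra occur, so these sets are compact and pairwise disjoint.

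Order the labels by $|I|/k$, then by $k$, breaking remaining ties arbitrarily. At a point of $\mathcal D_{I,k}\cap Z_{I',k'}$, the trace of $S$ on the defining $k$-dimensional subspace is $|I|$. So $|I|/k\le|I'|/k'$. Equality puts that subspace inside the top eigenspace, and then either $k<k'$ or the labels agree. Hence

$$\mathcal D_\alpha\cap Z_{\alpha'}=\emptyset\quad\text{for }\alpha'<\alpha,\qquad\mathcal D_\alpha\cap Z_0=\emptyset .\tag{9}$$

#### E.2 Repulsion near $Z_\alpha$

Here $o(1)$ denotes a quantity that tends to zero uniformly as $U$ approaches $Z_\alpha$. Let $S_I=\sum_{i\in I}u_iu_i^T$. Let $P$ be its spectral projection onto the $k$ largest eigenvalues, and put $Q=\mathrm{Id}-P$. These are smooth near $Z_\alpha$, and $S_I=\kappa P+o(1)$. Define

$$x_i=Qu_i\ \ (i\in I),\qquad y_j=Pu_j\ \ (j\notin I),\qquad\rho^2=|x|^2+|y|^2 .$$

Then $\rho$ is comparable to $\operatorname{dist}(U,\mathcal D_\alpha)$. Let $\xi,\zeta$ be the derivatives of $x,y$ along $G^n$. The smooth maps $x\circ F_n$ and $y\circ F_n$ vanish on $\mathcal D_\alpha$ for all small $\eta$, and so do their $\eta$-derivatives. Thus the step has the form required in Lemma 1. We now check its two inequalities.

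**Mean motion.** We have $|x|^2=\operatorname{tr}(QS_I)$, and $\operatorname{tr}(\dot QS_I)=0$ for any variation. Using $QS_IP=0$ and the spectral gap of $S$,

$$\mathbb E\langle x,\xi\rangle=\sum_{i\in I}\big(q_i|x_i|^2-x_i^TSx_i\big)\ge c|x|^2.\tag{10}$$

For any variation, $X=Q\dot PP$ solves $XS_I-S_IX=Q\dot S_IP$. Therefore

$$X=\kappa^{-1}Q\dot S_IP+o(|Q\dot S_IP|).\tag{11}$$

Put $R=QSP=\sum_{j\notin I}Qu_jy_j^T$. Along $G$,

$$Q\dot S_IP=-RS_I-S_IR+2\sum_{i\in I}(q_i-\kappa)x_i(Pu_i)^T=-\kappa R+o(\rho).$$

So $X=-R+o(\rho)$. From $\dot y_j=\dot Pu_j+P\dot u_j$ we obtain

$$\mathbb E\langle y,\zeta\rangle=-2\|R\|_F^2-\sum_{j\notin I}(\kappa-q_j)|y_j|^2+o(\rho^2).\tag{12}$$

This lies between $-C|y|^2-o(\rho^2)$ and $o(\rho^2)$. With (10), it gives the first inequality with $\delta=o(1)$.

**Noise.** Take the pair batch $(i,j)$ with $i\in I$ and $j\notin I$. By (11), $\xi_i=(1-1/\kappa)QG^n_i+o(\rho)$. Hence $|\xi|\ge c|g_{ij}|-o(\rho)$. Moreover,

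$$g_{ij}=\langle u_i,y_j\rangle+\langle x_i,u_j\rangle,\qquad\sum_{i\in I}\langle u_i,y_j\rangle^2=(\kappa+o(1))|y_j|^2 .$$

Summing over these batches gives $\mathbb E|\xi|^2\ge c\rho^2-C|x|^2$. If $I=[K]$, this inequality is trivial.

Lemma 1 now applies. By (10) and (12), we also have

$$\mathbb E\Delta\log\rho\ge\eta\big(cv-C(1-v)-o(1)\big)-C\eta^2 .$$

Choose a large constant $L_1$, and then a small neighborhood of $Z_\alpha$. In that neighborhood and outside $\mathcal D_\alpha$, for small $\eta$,

$$\mathbb E\Delta(\log\rho+L_1\psi)\ge c\eta.\tag{13}$$

#### E.3 Occupation frequencies

Choose small disjoint closed neighborhoods $N_\alpha$ of $Z_\alpha$ and $N_0\subseteq\{\mathcal L_{cor}\le\varepsilon\}$ of $Z_0$. By (9), we can choose them and $r_0>0$ so that $\mathcal D_\alpha$ is at distance more than $2r_0$ from $N_0$ and from each $N_{\alpha'}$ with $\alpha'<\alpha$.

Let $\chi_\alpha$ be a smooth cutoff equal to one near $N_\alpha$. Take its support inside the region of (13) and away from the other neighborhoods. Define

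$$D_\alpha=\log\min\{\operatorname{dist}(U,\mathcal D_\alpha),r_0\},\qquad W_\alpha=D_\alpha+\chi_\alpha\,(\log\rho+L_1\psi-D_\alpha).$$

The bracket is $O(\log(1/\eta))$. Equations (3) and (13) and Lemma 1 give

$$\mathbb E\Delta W_\alpha\ge\begin{cases}c\eta&\text{on }N_\alpha,\\-C\eta&\text{on }N_{\alpha'}\text{ with }\alpha'>\alpha,\\0&\text{on }N_0\text{ and on }N_{\alpha'}\text{ with }\alpha'<\alpha,\\-C\sqrt\eta&\text{on the remaining set }\mathcal R.\end{cases}$$

Let $\pi$ be any subsequential limit of the expected occupation frequencies of these finitely many sets. We have $\mathbb E\Delta\mathcal L_{cor}\le-c\eta|G|^2+C\eta^2$, and $|G|$ is bounded below on $\mathcal R$. Telescoping gives $\pi(\mathcal R)=O(\eta)$.

Each $W_\alpha$ is bounded above and finite at $U_0$. Telescoping again gives

$$c\,\pi(N_\alpha)\le C\sum_{\alpha'>\alpha}\pi(N_{\alpha'})+C\sqrt\eta .$$

Induction downward from the largest label yields $\pi(N_\alpha)=O(\sqrt\eta)$ for every $\alpha$. Hence $\pi(N_0)\ge1-C\sqrt\eta$. ∎

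### F PROOF OF PROPOSITION 1

Partition $[K]$ into $m$ sets of size $d$, and let $\mathcal V$ be the product of their determinants. Then $\mathcal V_0\ne0$ and $|\mathcal V|\le1$. The derivative of $\mathcal V$ along $G$ is

$$\Big(\sum_iq_i-m\operatorname{tr}S\Big)\mathcal V=\|S-m\,\mathrm{Id}\|_F^2\,\mathcal V .$$

Therefore

$$\mathcal V_{t+1}=\big(1+\eta\|S_t-m\,\mathrm{Id}\|_F^2\big)\mathcal V_t+O(\eta^2|G(U_t)|^2).$$

The descent inequality gives $\eta\sum_t|G(U_t)|^2\le C$, so the error terms sum to $O(\eta)$. For $\eta$ small in terms of $U_0$, it follows that $|\mathcal V_t|\ge|\mathcal V_0|/2$ for every $t$ and every partition. Since $|\mathcal V_t|\le1$, the series $\sum_t\|S_t-m\,\mathrm{Id}\|_F^2$ converges, and the loss tends to zero.

Finally, choose a partition with $i$ and $j$ in the same set. Hadamard's inequality gives $|u_i(t)-u_j(t)|\ge|\mathcal V_t|\ge|\mathcal V_0|/2$. ∎
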